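# A sharp slope threshold for the M-smoother with local linear fit

Claude

*Autonomous unpublished manuscript*

**Abstract**

The local linear M-smoother of Rue, Chu, Godtliebsen and Marron selects, among the local minimizers of a kernel score with bandwidths $h$ and $g$, the line whose intercept is nearest to the observation. We show that its behaviour has a sharp threshold in the largest slope allowed, and we find this threshold with its constant. The results are pointwise. They assume a smooth, positive, symmetric and unimodal error density with four moments, shrinking bandwidths with $nhg^3/\log(1/g)\to\infty$, a slope bound at least of order $1/h$, and a point whose distance from the jump and the end points is at least of order $h$. Above the threshold, and in particular for the original unrestricted estimator, the smoother asymptotically returns the noisy observation. Below it, for strictly unimodal errors and away from the jump, the limit is normal with the bias and variance stated by Rue et al. if $nhg^5\to\infty$. If instead $nhg^5\to0$, the limit is a two-point law and the variance is larger by the factor $2\log\{1/(nhg^5)\}$. Near the jump we obtain the limit law under a nondegeneracy condition.

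*Key words*: local linear fit, M-estimation, nonparametric regression, sharp threshold, spurious local minima.

## 1 Introduction

Noisy curves and images often contain jumps, which linear smoothers blur. One way of keeping them is to use a score with several local minima and to let the observation choose between these. Such an estimator depends on all the local minima, including those created by noise.

Chu et al. (1998) studied this idea with a local constant fit. Rue et al. (1997) replaced the constant by a line and stated the asymptotic bias and variance in their Theorem 3.1. Hwang (2004) considered polynomial fits. For the local constant fit, Hillebrand and Müller (2006, 2007) showed that consistency depends on the shape of the error density, and proved it under strict unimodality.

The same score is used in modal regression. Chen et al. (2016) give rates for the set of local modes in the local constant case. For polynomial fits, Yao and Xiang (2016) prove that *there exists* a consistent and asymptotically normal local optimum. In the linear case they assume $nhg^5\to\infty$ and $h^2/g\to0$, where $h$ and $g$ are the horizontal and vertical bandwidths. Their result leaves open which optimum the M-smoother selects.

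The contribution of this article is to answer that question, under the assumptions listed in Section 3. We allow slopes up to a bound $b_n$ and prove that the critical bound is

$$b_n^*=\frac{ng^3}{4\sigma^2\log(1/g)\int L'(u)^2du}, \tag{1}$$

where $\sigma^2$ is the error variance and $L$ is the vertical kernel. Above $b_n^*$, the intercepts of spurious minima become dense and no smoothing takes place. Theorem 3.1 of Rue et al. (1997), which has no slope bound, is therefore false as stated. Below $b_n^*$, we prove their formulas for the smooth and boundary regions, as a limit theorem, when $nhg^5\to\infty$ and the errors are strictly unimodal. We need fewer moments and derivatives than they do, and we drop their condition $h\gg g\gg h^2$. We also find what replaces the formulas when $nhg^5\to0$ and, in nondegenerate cases, near the jump. The role of $nhg^5$ has a known counterpart for the number of modes of a density estimate, see Mammen et al. (1992).

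Section 2 defines the estimator. The theorems and their proofs are in Section 3, and Section 4 discusses their scope.

## 2 Description of the estimator

We observe

$$Y_j=m(x_j)+\epsilon_j,\qquad x_j=j/n,\qquad m(x)=\mu(x)+d\cdot I(x>t),$$

for $j=1,\dots,n$, where the $\epsilon_j$ are iid with density $f$ and variance $\sigma^2$. With $K_h=h^{-1}K(\cdot/h)$ and $L_g=g^{-1}L(\cdot/g)$, the score at $x_i$ is

$$S(a,b;x_i)=-\sum_{j=1}^nK_h(x_i-x_j)L_g\{Y_j-a-b(x_i-x_j)\}.$$

Let $b_n\in(0,\infty]$, and call $(a,b)$ *admissible* if $|b|\le b_n$. Consider the closure of the set of intercepts $a$ of those local minimizers of $S$ on $\mathbb R^2$ that are admissible. The estimate $\hat m(x_i)$ is the point of this set nearest to $Y_i$. We take the smaller point in case of a tie, and $Y_i$ if the set is empty. The choice $b_n=\infty$ gives the estimator of Rue et al. (1997).

Nothing below depends on degenerate minimizers, such as points around which $S$ vanishes. When we exclude minimizers, we use only the first and second order necessary conditions. When we produce one, it lies in a small region on whose boundary $S$ is strictly larger.

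## 3 Theoretical results

We use the regions of Rue et al. (1997). These are the smooth region $R_1=[h,t-h]\cup[t+h,1-h]$, the jump regions $R_2=(t-h,t)$ and $R_3=(t,t+h)$, and the boundary regions $R_4=[0,h)$ and $R_5=(1-h,1]$. The assumptions are as follows.

**B1** The function $\mu$ has two continuous derivatives on $[0,1]$, and $t\in(0,1)$ and $d$ are fixed.

**B2** The kernels $K$ and $L$ are symmetric probability densities that vanish outside $[-1,1]$. The functions $K$, $L$, $L'$ and $L''$ are Lipschitz continuous, and $K(0)>0$.

**B3** The density $f$ is positive, symmetric and nonincreasing on $[0,\infty)$. It has a bounded continuous second derivative, and $\mathrm E\epsilon_1^4<\infty$.

**B4** As $n\to\infty$, we have $h,g\to0$, $nhg^3/\log(1/g)\to\infty$ and $hb_n\to\bar B\in(0,\infty]$.

**B5** The index $i=i(n)$ is such that $x_i/h$, $(1-x_i)/h$ and $(t-x_i)/h$ have nonzero, possibly infinite, limits. The last limit is denoted by $\lambda$.

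Strict unimodality, in the following sense, is assumed only where stated.

**B6** We have $f''(0)<0$, and $f'(y)<0$ for all $y>0$.

By **B4**, $hb_n^*\to\infty$. Thus the bound $b_n=1/h$ always satisfies $b_n=o(b_n^*)$.

Let $J$ be the limit of the intervals $[-1,1]\cap[-x_i/h,(1-x_i)/h]$. Set

$$\kappa_k=\int_Ju^kK(u)du,\qquad \tau_k=\int_Ju^kK(u)^2du,\qquad \omega_1=\int (L')^2,\qquad\omega_2=\int (L'')^2,$$

$$\mathrm{AB}=\frac{h^2m''(x_i)}2\cdot\frac{\kappa_2^2-\kappa_1\kappa_3}{\kappa_0\kappa_2-\kappa_1^2},\qquad
\mathrm{AV}=\frac{f(0)\omega_1}{nhg^3f''(0)^2}\cdot\frac{\kappa_2^2\tau_0+\kappa_1^2\tau_2-2\kappa_1\kappa_2\tau_1}{(\kappa_0\kappa_2-\kappa_1^2)^2}.$$

These are the expressions of Rue et al. (1997) for $R_1$, $R_4$ and $R_5$. Also set $\Lambda=\log\{1/(nhg^5)\}$.

**Theorem 3.1.** *Assume **B1**–**B6**, $x_i\in R_1\cup R_4\cup R_5$ and $\limsup b_n/b_n^*<1$. There are numbers $\alpha_n=\mathrm{AB}+o(h^2)$ with the following properties.*

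*(a) If $nhg^5\to\infty$, then*

$$\frac{\hat m(x_i)-m(x_i)-\alpha_n}{\sqrt{\mathrm{AV}}}\to N(0,1)\quad\text{in distribution.}$$

*(b) If $nhg^5\to0$, then*

$$\frac{\hat m(x_i)-m(x_i)-\alpha_n}{\sqrt{2\Lambda\,\mathrm{AV}}}=\operatorname{sign}(\epsilon_i)+o_p(1).$$

*If $b_n=o(b_n^*)$, the first two limits in **B5** may be zero.*

**Theorem 3.2.** *Assume **B1**–**B5** and $\liminf b_n/b_n^*>1$. Then, in each of the five regions,*

$$\hat m(x_i)=Y_i+o_p(1).$$

*If moreover **B6** holds, $x_i\in R_1\cup R_4\cup R_5$ and $b_n/b_n^*\to\gamma\in(1,2)$, then*

$$|\hat m(x_i)-Y_i|=g^{\,2-2/\gamma+o_p(1)}.$$

For the jump regions, put $D(u)=d\{I(u>\lambda)-I(0>\lambda)\}$ and

$$H(\alpha,B)=\int_JK(u)f\{\alpha+Bu-D(u)\}du. \tag{2}$$

A stationary point is called nondegenerate if the Hessian there is invertible.

**Theorem 3.3.** *Assume **B1**–**B5**, $x_i\in R_2\cup R_3$ and $\limsup b_n/b_n^*<1$. Suppose that the stationary points of $H$ in the strip $|B|<\bar B$ are nondegenerate, and that there are none with $|B|=\bar B$. Suppose also that one of the following holds.*

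*(a) $nhg^5\to\infty$, and $\mathcal A$ is the set of $\alpha$-components of the local maximizers of $H$ in the strip.*

*(b) $nhg^5\to0$, and $\mathcal A$ is the set of $\alpha$-components of all stationary points of $H$ in the strip.*

*If $\mathcal A$ is nonempty, which is automatic for $\bar B=\infty$, then*

$$\hat m(x_i)-m(x_i)=\Pi(\epsilon_i)+o_p(1),$$

*where $\Pi(y)$ is the point of $\mathcal A$ nearest to $y$.*

**Remark 1**: The assumptions of Rue et al. (1997) imply **B1**–**B4** with $b_n=\infty$, apart from $K(0)>0$ and the logarithm in **B4**. The bandwidths $h=n^{-1/8}$ and $g=n^{-1/7}$, for instance, satisfy both sets of conditions. By Theorem 3.2 and Fatou's lemma, the mean squared error of their estimator then has lower limit at least $\sigma^2$. The gap in their proof is the passage from their equations (8) and (9) to consistency, since those equations do not exclude distant roots.

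**Remark 2**: Under their condition $g\ll h$, one has $h^2+\sqrt{\mathrm{AV}}\gg n^{-1/4}$. Theorem 3.1(a) permits $h=n^{-1/5}$ with $g\to0$ arbitrarily slowly, and the error is then $O_p(n^{-2/5}g^{-3/2})$.

**Remark 3**: Let $x_i\in R_2$ and $q=P(\epsilon_1>|d|/2)$. If $\mathcal A=\{0,d\}$, the limit in Theorem 3.3 has the mean $qd$ and variance $q(1-q)d^2$ given by Rue et al. Their assumption on $f$ forces $f'(d)=0$, and so excludes Gaussian errors when $d\ne0$. Theorem 3.3 has no such condition, and $\mathcal A$ can be quite different from $\{0,d\}$.

For example, assume **B6** and $\bar B<\infty$. The stationary points in the closed strip then have $|\alpha|\le\bar B+|d|$. At $d=0$ there is only one, a nondegenerate maximizer (see Section 3.4), and by continuity the same holds for small $|d|$. The limit is then a constant.

For large jumps, take $K(u)=\frac34(1-u^2)_+$ and $0<\lambda<3^{-1/2}$. As $d\to\infty$, a change of variables gives

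$$d\cdot H(d\alpha,dB)\to\frac3{4B}\Big\{2-\frac{\alpha^2+(1-\alpha)^2}{B^2}\Big\}$$

uniformly near $(1/2,\sqrt3/2)$, where the limit has a strict local maximum. Hence $H$ has a local maximizer with intercept $d/2+o(d)$. It corresponds to a line that cuts across the jump.

The rest of this section contains the proofs.

### 3.1 Notation and two lemmas

Set $N=nh$, $u_j=(x_j-x_i)/h$, $K_j=K(u_j)$, $p(u)=(1,u)^T$ and $p_j=p(u_j)$. Sums run over the $j$ with $|u_j|<1$. The letters $C$ and $c$ denote positive constants, and "with high probability" means with probability tending to one.

Use the coordinates $\theta=(\alpha,B)^T$, where $\alpha=a-m(x_i)$ and $B=-h\{b+\mu'(x_i)\}$. Put $\rho_j=m(x_j)-m(x_i)-\mu'(x_i)(x_j-x_i)$. Then $S=-nH_n$, where

$$H_n(\theta)=N^{-1}\sum K_jL_g(\epsilon_j+\rho_j-\theta^Tp_j),$$

so we study the local maximizers of $H_n$. With $f_g=f*L_g$, its mean is

$$\bar H_n(\theta)=N^{-1}\sum K_jf_g(\theta^Tp_j-\rho_j).$$

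By convergence of Riemann sums, $\bar H_n$ and its first two derivatives tend to those of the function $H$ in (2), uniformly on compact sets. This holds in all regions, with $D=0$ almost everywhere on $J$ for $R_1\cup R_4\cup R_5$.

Given $\theta$, write $\ell_j=\theta^Tp_j$ and $y_j=\ell_j-\rho_j$. A *cell* with centre $\theta$ is a set $\{\theta(s):s\in[-1,1]^2\}$ of one of two kinds.

* In a *flat* cell, $\theta(s)=\theta+gs$, and we put $z_j=u_j$.
* In a *steep* cell, $B\neq0$ and $\theta(s)=\theta+g(s_1+s_2\alpha,\ s_2B)^T$, and we put $z_j=\ell_j$.

In both cases $\theta(s)^Tp_j=\ell_j+g(s_1+s_2z_j)$. For weights $w_j$ and a function $\psi$, set

$$X(s)=\sum w_j\psi\{(\epsilon_j-y_j)/g-s_1-s_2z_j\},\qquad X^\circ=X-\mathrm EX.$$

If $\psi=L$ and $w_j=K_j$, then $X(s)=NgH_n\{\theta(s)\}$. If $\psi=L'$ and $w_j=K_j\chi^Tp_j$ for a vector $\chi$, then

$$X(s)=-Ng^2\chi^T\nabla H_n\{\theta(s)\}, \tag{3}$$

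which vanishes at stationary points. Finally, set $f_j=\sup\{f(y):|y-y_j|\le g(2+|z_j|)\}$ and

$$U=g\sum w_j^2(1+z_j^2)f_j,\qquad V=g\omega_1\sum w_j^2f_j,\qquad W=\max|w_j|.$$

The first lemma is used to exclude stationary points.

**Lemma 3.4.** *(i) Let $\psi$ be $L$ or $L'$, and let the $\epsilon_j$ be independent with densities at most $2f$. For $0<r\le1$,*

$$\mathrm E\sup_s|X^\circ(s)|\le C\sqrt U,\qquad \mathrm E\sup_{|s|\le r}|X^\circ(s)-X^\circ(0)|\le Cr\sqrt U.$$

*(ii) Let $\psi=L'$, and let the densities equal $f$. For $x>0$,*

$$P\{\sup_s|X^\circ(s)|\ge C\sqrt U+x\}\le2\exp\Big\{-\frac{x^2}{2V+CW(\sqrt U+x)}\Big\}. \tag{4}$$

*In particular, for each $\eta>0$ there is a $\delta>0$ with the following property. If $\inf_s\mathrm EX(s)\ge E_0>0$, $V\le V_0$, $\sqrt U\le\delta E_0$ and $WE_0\le\delta V_0$, then*

$$P\{\inf_sX(s)\le\delta E_0\}\le2\exp\{-(1-\eta)E_0^2/(2V_0)\}. \tag{5}$$

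**Proof**: We have

$$X^\circ(s)-X^\circ(0)=\int_0^{s_1}\partial_1X^\circ(v,0)dv+\int_0^{s_2}\partial_2X^\circ(0,v)dv+\int_0^{s_1}\!\!\int_0^{s_2}\partial_1\partial_2X^\circ.$$

The functions $\psi$, $\psi'$ and $\psi''$ are essentially bounded. At a given $s$, the $j$th summand of $X$ or of one of these derivatives is nonzero with probability at most $4gf_j$. Hence $X^\circ(0)$ and each integrand have variance at most $CU$, and (i) follows.

For (ii) we use Theorem 1.1(c) of Klein and Rio (2005). Let $Z$ be the supremum of countably many sums $\sum_j\varphi_j(\epsilon_j)$ of independent centred terms with $|\varphi_j|\le M$, each sum having variance at most $V$. Their theorem states that

$$P(Z\ge \mathrm EZ+x)\le\exp\{-x^2/(2V+4M\,\mathrm EZ+3Mx)\}.$$

Here $\operatorname{Var}X(s)\le V$ and $M\le CW$. Applying the inequality to $\pm X^\circ$ at rational $s$, and using (i), gives (4). Taking $x=(1-\delta-C\delta)E_0$ gives (5). $\square$

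The second lemma is used to produce local maximizers. It is a form of the truncated second moment method of minimax testing, see Ingster and Suslina (2003).

**Lemma 3.5.** *Let $\Theta_n$ be a set with $M\to\infty$ elements. For $\theta\in\Theta_n$, let $Q_\theta$ have density $Z_\theta=\prod_j\{1+\phi_{\theta j}(\epsilon_j)\}$ with respect to $P$, where $\mathrm E\phi_{\theta j}=0$ and $\max_{\theta,j}\sup|\phi_{\theta j}|\to0$. Suppose that, for some $\eta>0$,*

$$\max_\theta\sum_j\mathrm E\phi_{\theta j}^2\le(2-\eta)\log M,\qquad\max_{\theta\ne\theta'}\sum_j\mathrm E|\phi_{\theta j}\phi_{\theta'j}|\to0.$$

*If events $F_n$ satisfy $\min_\theta Q_\theta(F_n)\to1$, then $P(F_n)\to1$.*

**Proof**: Under $Q_\theta$, the variable $\log Z_\theta$ has mean $\{\frac12+o(1)\}\sum_j\mathrm E\phi_{\theta j}^2$ and variance $O(\log M)$. Thus $Q_\theta(Z_\theta>M^{1-\eta/4})\to0$ uniformly in $\theta$. The average $\bar Z=M^{-1}\sum_\theta Z_\theta I(Z_\theta\le M^{1-\eta/4})$ therefore has $\mathrm E\bar Z\to1$. Moreover,

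$$\mathrm E\bar Z^2\le M^{-\eta/4}+\max_{\theta\ne\theta'}\prod_j(1+\mathrm E\phi_{\theta j}\phi_{\theta'j})\le1+o(1).$$

Hence $P(F_n^c)\le \mathrm E|\bar Z-1|+\max_\theta Q_\theta(F_n^c)\to0$. $\square$

We apply the lemma to the following perturbations. Take a cell with centre $\theta$, and bounded coefficients $a_j,c_j$ that vanish unless $y_j$ lies in a fixed bounded interval. Put

$$\phi_{\theta j}(y)=g\,\frac{f(y_j)}{f(y)}\,(a_jL'-c_jL'')\Big(\frac{y-y_j}g\Big). \tag{6}$$

These functions are centred and $O(g)$. Since $\int L'L''=0$,

$$\mathrm E\phi_{\theta j}^2=\{1+o(1)\}g^3f(y_j)(\omega_1a_j^2+\omega_2c_j^2). \tag{7}$$

For two centres, $\phi_{\theta j}\phi_{\theta'j}$ vanishes unless $|(\theta-\theta')^Tp_j|\le2g$. This inequality never holds if $B=B'$ and $|\alpha-\alpha'|>2g$. If $B\ne B'$, it holds for at most $1+4Ng/|B-B'|$ indices. So, if all coefficients are bounded by $\bar a$,

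$$\sum_j\mathrm E|\phi_{\theta j}\phi_{\theta'j}|\le C\bar a^2g^3(1+Ng/|B-B'|). \tag{8}$$

With $G=L*L$, the effect of the perturbation on the mean is given by

$$\mathrm E_{Q_\theta}L\{(\epsilon_j-y_j)/g-z\}=gf_g(y_j+gz)+g^2f(y_j)\{a_jG'(z)-c_jG''(z)\}. \tag{9}$$

The function $G$ is even and has four continuous derivatives. As $z\to0$,

$$G'(z)=-\omega_1z+O(|z|^3),\qquad G_2(z):=G''(z)-G''(0)=\tfrac12\omega_2z^2+o(z^2). \tag{10}$$

We shall choose the $a_j$ to cancel the gradient of the mean score, and the $c_j$ to create a maximum.

### 3.2 Steep lines

**Lemma 3.6.** *Assume **B1**–**B5**. Fix $y_0\in\mathbb R$, $A>0$ and $\zeta\in[0,1)$, and let $I_n=[y_0-Ag^\zeta,y_0+Ag^\zeta]$. The following hold both unconditionally and conditionally on any fixed value of $\epsilon_i$.*

*(i) If $\limsup b_n/b_n^*<2/(2-\zeta)$, there is a $B_0$ such that, with high probability, $H_n$ has no admissible stationary point with $\alpha\in I_n$ and $|B|\ge B_0$.*

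*(ii) If $\liminf b_n/b_n^*>2/(2-\zeta)$, then, with high probability, $H_n$ has an admissible local maximizer with $\alpha\in I_n$.*

**Proof**: We use steep cells and put $\nu=N/|B|$. The $\ell_j$ form an arithmetic progression with spacing $1/\nu$. All cells below have $\nu g^3\ge c\log(1/g)$, and $X$ is examined on the scale $\nu g^2\to\infty$. The term $j=i$ is bounded whatever the value of $\epsilon_i$, so we omit it and never perturb $\epsilon_i$. This takes care of the conditional statements.

Monotonicity and the fourth moment give $f(y)\le C(1+|y|)^{-5}$. Since $f\ge0$, we have $(f')^2\le2f\sup|f''|$, and so $|f'(y)|\le C(1+|y|)^{-5/2}$. Every argument of $f$ or $f'$ that occurs in the $j$th term has modulus at least $|\ell_j|/2-C$. For bounded $\ell_j$ we have $u_j=O(1/|B|)$. By **B5**, such indices lie inside the design and on the same side of the jump as $i$ once $|B|$ is large. For them $K_j\to K(0)$ and $\rho_j\to0$.

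Dominated convergence of Riemann sums, together with $\int f'=0$ and $\int yf'(y)dy=-1$, now gives

$$\begin{aligned}
&\nu^{-1}\sum K_j\,(1,\ell_j)\,f_g'\{y_j+g(s_1+s_2\ell_j)\}\to K(0)\,(0,-1),\\
&\nu^{-1}\sum K_j^2\ell_j^2f_j\to K(0)^2\sigma^2,\qquad \nu^{-1}\sum(1+\ell_j^4)f_j=O(1).
\end{aligned} \tag{11}$$

Here $n$, $|B|$ and $\nu$ tend to infinity in any manner, and the relations are uniform in $s$ and in bounded $\alpha$. The last one follows by comparison with an integral, using monotonicity and $\mathrm E\epsilon_1^4<\infty$. The relations remain true if the sums are restricted to $|\ell_j|\le T$ with $T\to\infty$.

(i) Choose $\gamma_1$ strictly between $\limsup b_n/b_n^*$ and $2/(2-\zeta)$. For large $n$, admissible points have

$$\nu\ge\nu_0:=n/(\gamma_1b_n^*)=4\sigma^2\omega_1\log(1/g)/(\gamma_1g^3).$$

Put $\epsilon_j^*=|\epsilon_j|I(|\epsilon_j|>T/2)$. Since $\mathrm E\epsilon_1^4<\infty$, we can choose $T\to\infty$ with $gT\to0$ so slowly that $\mathrm E\epsilon_1^{*2}=o(g^2)$ and $\mathrm E\epsilon_1^{*3}=o(g)$.

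Take $\psi=L'$ and $w_j=K_j\ell_jI(|\ell_j|\le T)$. Without the truncation, $X$ would be (3) with $\chi=\theta$, and would vanish at a stationary point. If a discarded term is nonzero, then $|\epsilon_j|\ge|\ell_j|/2>T/2$ and $|j-i|=\nu|\ell_j-\alpha|\le3\nu|\epsilon_j|$. The discarded part is therefore at most $C\,\Xi(\nu)$ in modulus, where

$$\Xi(\nu)=\sum_{j\ne i}\epsilon_j^*I(|j-i|\le3\nu\epsilon_j^*).$$

Now $\mathrm E\,\Xi(\nu)\le6\nu \mathrm E\epsilon_1^{*2}=o(\nu g^2)$ and $\operatorname{Var}\Xi(\nu)\le6\nu \mathrm E\epsilon_1^{*3}=o(\nu g)$. For fixed $\eta>0$, Chebyshev's inequality gives $P\{\Xi(\nu)>\eta\nu g^2\}\le o(1)/(\nu g^3)$, uniformly in $\nu$. Summing over $\nu=2^k\nu_0$, and using that $\Xi$ is nondecreasing, we obtain

$$\sup_{\nu\ge\nu_0}\Xi(\nu)/(\nu g^2)=o_p(1). \tag{12}$$

Since $\mathrm EL'\{(\epsilon_1-y)/g\}=-g^2f_g'(y)$, the relations (11) yield

$$\mathrm EX(s)=\nu g^2\{K(0)+o(1)\},\qquad V=\nu g\omega_1\{K(0)^2\sigma^2+o(1)\},\qquad U=O(\nu g).$$

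Also $W\le CT=o(1/g)$, so (5) applies. Given $\eta>0$, there are thus $B_0$ and $\delta>0$ such that, for large $n$, every cell whose centre has $\alpha\in I_n$, $|B|\ge B_0$ and $\nu\ge\nu_0$ satisfies

$$P\{\inf_sX(s)\le\delta\nu g^2\}\le2\exp\{-(1-\eta)\nu g^3/(2\sigma^2\omega_1)\}. \tag{13}$$

For bounded $\alpha$, a steep cell contains all $(\alpha',B')$ with $|\alpha'-\alpha|\le g/2$ and $|B'/B-1|\le cg$. The points with $\alpha\in I_n$, $|B|\ge B_0$ and $2^k\nu_0\le\nu\le2^{k+1}\nu_0$ are therefore covered by $Cg^{\zeta-2}$ cells centred at such points. The sum of (13) over all these cells is at most

$$C\sum_{k\ge0}g^{\,\zeta-2+(1-\eta)2^{k+1}/\gamma_1}. \tag{14}$$

This tends to zero for small $\eta$, because $2/\gamma_1>2-\zeta$. Together with (12), this proves (i).

(ii) Choose $2/(2-\zeta)<\gamma_1<\gamma_2<\liminf b_n/b_n^*$, and put $k=\log^2(1/g)$. Let $\Theta_n$ be the grid in which $\alpha$ runs through the middle half of $I_n$ and $B/(hb_n^*)$ runs through $[\gamma_1,\gamma_2]$, both with spacing $kg$. Then $\log M\sim(2-\zeta)\log(1/g)$, and $B\to\infty$ by **B4**. For large $n$, all points of the corresponding cells are admissible and have their first coordinate in $I_n$.

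Fix a large $A_1$ and a small $c_0>0$, and put $\sigma_1^2=\int_{-A_1}^{A_1}y^2f(y)dy$. For $j\ne i$, use (6) with

$$a_j=-\frac{\ell_j}{\omega_1\sigma_1^2}I(|\ell_j|\le A_1),\qquad c_j=c_0I(|\ell_j|\le A_1).$$

By (7) and the inequality $\nu\le n/(\gamma_1b_n^*)$,

$$\sum_j\mathrm E\phi_{\theta j}^2\le\frac{4\log(1/g)}{\gamma_1}\Big\{\frac{\sigma^2}{\sigma_1^2}+\sigma^2\omega_1\omega_2c_0^2+o(1)\Big\}.$$

As $4/\gamma_1<2(2-\zeta)$, this is at most $(2-\eta)\log M$ for suitable $A_1$, $c_0$ and $\eta$. The bound (8) is $O\{g^3+ng^3/(kb_n^*)\}=o(1)$. Hence the conditions of Lemma 3.5 hold.

Now take $\psi=L$ and $w_j=K_j$. Under $Q_\theta$, Lemma 3.4(i) gives $\sup|X^\circ|=O_p(\sqrt{\nu g})=o_p(\nu g^2)$. By (9) and (11), the function $\{X(s)-X(0)\}/\{K(0)\nu g^2\}$ therefore converges in $Q_\theta$-probability, uniformly in $s$ and $\theta$, to

$$\Phi(s)=-s_2-\int_{-A_1}^{A_1}f(y)\Big\{\frac{y\,G'(s_1+s_2y)}{\omega_1\sigma_1^2}+c_0G_2(s_1+s_2y)\Big\}dy.$$

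By (10) and the symmetry of $f$, the linear terms cancel, and

$$\Phi(s)=-\tfrac12c_0\omega_2\int_{-A_1}^{A_1}(s_1+s_2y)^2f(y)dy+o(|s|^2).$$

So $\Phi$ is negative on a small circle around the origin. With $Q_\theta$-probability tending to one, uniformly in $\theta$, the maximum of $H_n\{\theta(s)\}$ over the enclosed disc is attained in its interior. Lemma 3.5 gives (ii). $\square$

### 3.3 Lines with bounded $B$

Cover a compact set by $O(g^{-2})$ flat cells. In each cell apply (4) to the two components of the gradient, with $x=\eta Ng^2$. Here $U$ and $V$ are $O(Ng)$, so the total probability is $O\{g^{-2}\exp(-cNg^3)\}$, which tends to zero by **B4**. Thus

$$\nabla H_n\to\nabla H\quad\text{in probability, uniformly on compact sets.} \tag{15}$$

This also holds conditionally on $\epsilon_i$, whose contribution is $O\{1/(Ng^2)\}$.

Let $\theta_0$ be a nondegenerate stationary point of $H$. Set $f_0(u)=f\{\theta_0^Tp(u)-D(u)\}$ and

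$$\Gamma=-\nabla^2H(\theta_0),\quad \Delta=\omega_1\int_JK^2f_0\,pp^Tdu,\quad \Sigma=\Gamma^{-1}\Delta\Gamma^{-1},\quad\|\xi\|^2=\xi^T\Sigma^{-1}\xi.$$

By the inverse function theorem, $\bar H_n$ has a stationary point $\theta_n\to\theta_0$, and

$$\nabla\bar H_n(\theta_n+\xi)=-\{\Gamma+o(1)\}\xi\qquad\text{as }n\to\infty\text{ and }\xi\to0. \tag{16}$$

Put $v_n=(Ng^3)^{-1/2}$. When $Ng^5\to0$, also put $r_n=v_n\sqrt{2\Lambda}$. In that case $(v_n/g)^2=\exp(\Lambda)$, and $g\ll v_n\ll r_n\to0$ by **B4**.

**Lemma 3.7.** *Let $\mathcal M_n$ be the set of local maximizers of $H_n$ lying in a fixed closed disc around $\theta_0$ that contains no other stationary point of $H$.*

*(a) Let $Ng^5\to\infty$. With high probability, $\mathcal M_n$ is nonempty if $\Gamma$ is positive definite, and empty otherwise. Uniformly over $\theta\in\mathcal M_n$,*

$$\theta=\theta_n+\Gamma^{-1}\nabla H_n(\theta_n)+o_p(v_n),$$

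*and $v_n^{-1}\Gamma^{-1}\nabla H_n(\theta_n)\to N(0,\Sigma)$ in distribution.*

*(b) Let $Ng^5\to0$. Whatever the signature of $\Gamma$, the set $(\mathcal M_n-\theta_n)/r_n$ converges in probability, in Hausdorff distance, to the ellipse $\{\xi:\|\xi\|\le1\}$.*

**Proof**: By (15), we may shrink the disc to any fixed radius. Consider the flat cell with centre $\theta_n+\xi$, and the statistic (3) with $\chi=\Delta^{-1}\Gamma\xi$. Note that $\chi^T\Gamma\xi=\chi^T\Delta\chi=\|\xi\|^2$. Let $\eta'>0$. If the disc is small, $C_1$ and $n$ are large, and $\|\xi\|\ge C_1\max(g,v_n)$, then by (16)

$$\inf_s\mathrm EX(s)\ge(1-\eta')Ng^2\|\xi\|^2,\qquad V\le(1+\eta')Ng\|\xi\|^2.$$

Also $U\le CNg\|\xi\|^2$ and $W\le C\|\xi\|$. The two ratios that must be small in (5) are $O(v_n/\|\xi\|)$ and $O(g\|\xi\|)$. So, for any $\eta>0$ and a suitable disc and $C_1$,

$$P(\text{the cell contains a stationary point})\le2\exp\{-(1-\eta)\|\xi\|^2/(2v_n^2)\}. \tag{17}$$

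We use (17) for $\xi\in g\mathbb Z^2$.

(a) Here $g/v_n\to\infty$, so the sum of (17) over $\|\xi\|\ge C_1g$ tends to zero. With high probability, all stationary points in the disc thus lie in a bounded number of cells around $\theta_n$. On these cells $\nabla H_n-\nabla\bar H_n=O_p(v_n)$ uniformly, by Lemma 3.4(i). By (16), the stationary points are then within $O_p(v_n)=o_p(g)$ of $\theta_n$. The second bound in Lemma 3.4(i) shows that at all of them

$$0=\nabla H_n(\theta)=-\Gamma(\theta-\theta_n)+\nabla H_n(\theta_n)+o_p(v_n).$$

This is the stated expansion. The vector $v_n^{-1}\nabla H_n(\theta_n)$ has mean zero, its covariance tends to $\Delta$, and its independent summands are $O\{(Ng)^{-1/2}\}$. Lindeberg's theorem gives the normal limit.

If $\Gamma$ is positive definite, (15) shows that, with high probability, $\nabla H_n$ points inwards on a small circle around $\theta_0$. Then $\mathcal M_n$ is nonempty.

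Otherwise $\Gamma$ has a negative eigenvalue. The entries of $Ng^3\nabla^2H_n$ are sums $X$ with $\psi=L''$ and bounded weights. Since $L''$ is Lipschitz and $Ng\to\infty$, expanding the fourth moments gives

$$\mathrm E|X^\circ(0)|^4\le C(Ng)^2,\qquad \mathrm E|X^\circ(s)-X^\circ(s')|^4\le C(Ng)^2|s-s'|^4.$$

Kolmogorov's moment criterion in two dimensions yields $\sup|X^\circ|=O_p(\sqrt{Ng})$. On the cells above we therefore have $\nabla^2H_n=-\Gamma+o(1)+O_p\{(Ng^5)^{-1/2}\}$ uniformly. With high probability this matrix has a positive eigenvalue throughout, and then $\mathcal M_n$ is empty.

(b) Fix $\eta_1>0$, and sum (17) over $\|\xi\|\ge(1+\eta_1)r_n$. Write $1-\eta=(1-2\eta)+\eta$, and use $\sum_{\xi\in g\mathbb Z^2}\exp\{-\eta\|\xi\|^2/(2v_n^2)\}\le C\exp(\Lambda)$. The sum is at most

$$C\exp\{\Lambda-(1-2\eta)(1+\eta_1)^2\Lambda\},$$

which tends to zero for small $\eta$. Since $g=o(r_n)$, the rescaled set lies with high probability in any given neighbourhood of the ellipse.

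By compactness, it remains to find a local maximizer within $o(r_n)$ of $\theta_n+r_n\xi_0$, for each fixed $\xi_0$ with $\|\xi_0\|<1$. Let $\Theta_n$ consist of the points of $\theta_n+r_n\xi_0+\Lambda^2g\mathbb Z^2$ within distance $v_n$ of $\theta_n+r_n\xi_0$. Then $M$ is of order $\exp(\Lambda)/\Lambda^4$, so $\log M\sim\Lambda$. Use flat cells and (6) with

$$a_j=-r_nK_j\chi^Tp_j,\qquad c_j=c_0r_n,\qquad\chi=\Delta^{-1}\Gamma\xi_0.$$

By (7), $\sum_j\mathrm E\phi_{\theta j}^2=2\Lambda\{\|\xi_0\|^2+O(c_0^2)+o(1)\}$. The bound (8) is $O(g^3+1/\Lambda)$. So Lemma 3.5 applies for a small $c_0>0$.

Take $\psi=L$ and $w_j=K_j$. Under $Q_\theta$ we have $\sup|X^\circ|=O_p(\sqrt{Ng})=o_p(Ng^2r_n)$. By (9) and (16), the function $\{X(s)-X(0)\}/(Ng^2r_n)$ converges in $Q_\theta$-probability, uniformly in $s$ and $\theta$, to

$$-s^T\Gamma\xi_0-\int_JKf_0\{K\,\chi^Tp\;G'(s^Tp)+c_0G_2(s^Tp)\}du.$$

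By (10), its linear part is $s^T(\Delta\chi-\Gamma\xi_0)=0$. Its quadratic part is $-\frac12c_0\omega_2\int_JKf_0\,(s^Tp)^2du$, which is negative definite. As in Lemma 3.6(ii), the cell contains a local maximizer with $Q_\theta$-probability tending to one. All the cells are within $O(v_n)=o(r_n)$ of $\theta_n+r_n\xi_0$, so Lemma 3.5 completes the proof. $\square$

### 3.4 Proofs of the theorems

**Proof of Theorem 3.1**: Here $D=0$. By **B6**,

$$\theta^T\nabla H(\theta)=\int_JK(u)(\alpha+Bu)f'(\alpha+Bu)du<0\qquad\text{for }\theta\ne0.$$

Thus $\theta_0=0$ is the only stationary point. With $k,l\in\{0,1\}$, we have $\Gamma=-f''(0)(\kappa_{k+l})$, which is positive definite, and $\Delta=\omega_1f(0)(\tau_{k+l})$. Hence $v_n^2\Sigma_{11}=\mathrm{AV}$.

By symmetry $f_g'(0)=0$, so $f_g'(y)=\{f''(0)+o(1)\}y$ as $y,g\to0$. Since $\rho_j=\frac12h^2m''(x_i)u_j^2+o(h^2)$,

$$\nabla\bar H_n(0)=-\tfrac12f''(0)h^2m''(x_i)(\kappa_2,\kappa_3)^T+o(h^2).$$

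By (16), $\theta_n=\{\Gamma+o(1)\}^{-1}\nabla\bar H_n(0)$. Its first coordinate $\alpha_n$ is therefore $\mathrm{AB}+o(h^2)$.

Fix $A>0$, and take the disc in Lemma 3.7 small enough to be admissible and to have radius less than $A$. Combine Lemma 3.6(i) for $\zeta=0$ with (15) and Lemma 3.7. With high probability, the admissible local maximizers with $|\alpha|\le3A$ are exactly the points of $\mathcal M_n$, and this set is nonempty and shrinks to the origin. If also $|\epsilon_i|\le A$, then $\hat m(x_i)-m(x_i)$ lies in the closure of the set of intercepts of $\mathcal M_n$. Since $A$ is arbitrary, (a) follows from Lemma 3.7(a).

In case (b), the supremum and infimum of these intercepts are $\alpha_n\pm r_n\{\sqrt{\Sigma_{11}}+o_p(1)\}$. Both tend to zero, while $\epsilon_i$ has a fixed continuous law. With high probability, the estimator therefore selects the supremum if $\epsilon_i>0$ and the infimum if $\epsilon_i<0$. This is (b).

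Finally, let $b_n=o(b_n^*)$, and allow one of the first two limits in **B5** to vanish. That these limits are nonzero was used only in (11). In the proof of Lemma 3.6(i) for $I_n=[-A,A]$, the upper bounds on $U$, $V$, $W$ and $\Xi$ are unchanged. One half of the window is still present, so the limiting range of the $\ell_j$ contains $(A,\infty)$ or $(-\infty,-A)$. As $-yf'(y)\ge0$, for large $n$ and $|B|$ we get

$$\mathrm EX(s)\ge\tfrac12\nu g^2K(0)\int_A^\infty y|f'(y)|dy.$$

Thus (13) holds with right-hand side $2\exp(-c\nu g^3)$. Since $\gamma_1$ may now be taken arbitrarily small, the sum corresponding to (14) still tends to zero. $\square$

**Proof of Theorem 3.2**: Condition on $\epsilon_i=y_0$. For each $A>0$, Lemma 3.6(ii) with $\zeta=0$ gives $|\hat m(x_i)-Y_i|\le A$ with high probability. Integration over $y_0$ proves the first claim.

For the second, let $y_0\ne0$. If $0\le\zeta<2-2/\gamma$, Lemma 3.6(ii) shows that, with high probability, admissible local maximizers exist and $|\hat m(x_i)-Y_i|\le g^\zeta$. Now let $2-2/\gamma<\zeta<1$. Lemma 3.6(i) excludes admissible stationary points with $|\alpha-y_0|\le g^\zeta$ and $|B|\ge B_0$. Those with $|B|\le B_0$ are excluded by (15), because $H$ is stationary only at the origin. So $|\hat m(x_i)-Y_i|\ge g^\zeta$ with high probability. Integration over $y_0$ completes the proof. $\square$

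**Proof of Theorem 3.3**: The function $H$ is positive and tends to zero at infinity, so it attains its maximum. Hence $\mathcal A$ is nonempty if $\bar B=\infty$.

Since $\lambda\ne0$, the function $D$ vanishes near zero. The substitution $y=\alpha+Bu$ and dominated convergence give $|B|\,\theta^T\nabla H(\theta)\to-K(0)$ as $|B|\to\infty$, uniformly for bounded $\alpha$. Nondegenerate stationary points are isolated, so only finitely many in the strip have $|\alpha|\le A$.

Choose $A$ so that none of them has $|\alpha|=A$. By Lemma 3.6(i) and (15), with high probability all admissible stationary points of $H_n$ with $|\alpha|\le A$ lie in arbitrarily small discs around these points. By Lemma 3.7, the discs containing a local maximizer of $H_n$ are those around the local maximizers of $H$ in case (a), and all the discs in case (b). The set of admissible intercepts in $[-A,A]$ thus converges in probability to $\mathcal A\cap[-A,A]$.

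The set $\mathcal A$ is locally finite, so $\epsilon_i$ almost surely has a unique nearest point in it. Since the law of $\epsilon_i$ is fixed and $A$ can be arbitrarily large, the theorem follows. $\square$

## 4 Discussion and concluding remarks

When $g\to0$, the local linear M-smoother needs a bound on the slope. The critical bound (1) depends on the error law only through $\sigma^2$, and it does not depend on $h$, $K$ or $m$. A line with slope of this order passes within distance $g$ of a number of observations whose mean is of order $g^{-2}\log(1/g)$. The breakdown therefore occurs long before the slopes at which a line fits only two or three points. The simple choice $b_n=1/h$, together with $nhg^5\to\infty$, is enough for the normal limit in Theorem 3.1.

Bias and variance in Theorems 3.1 and 3.3 refer to the limit distributions. We do not claim convergence of moments, which is a separate question for mode estimators, see Grund and Hall (1995). Theorem 3.3 describes the error near a jump, but does not remove the inconsistency there. We have not treated the critical cases $b_n/b_n^*\to1$ and $nhg^5\to c\in(0,\infty)$, or points within $o(h)$ of the jump.

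In the artificial examples of Rue et al. (1997), the local linear fit uses values of $g$ larger than $\sigma$. This is far from the regime $g\to0$ of their theorem and ours, so the good performance reported there does not conflict with Theorem 3.2.
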